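# How many connections must be missed? Bicriteria delay management for pulse timetables with random delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that every trip in a public transportation network suffers a small random delay. If all vehicles wait for their feeders and the slack time $s$ is below a critical value $s_c$, delays can grow throughout the day. We ask how much of this growth can be removed by missing only a fraction $\varepsilon$ of the connections. We use the bicriteria model of Ginkel and Schöbel and consider pulse timetables on regular networks, with independent, identically distributed, light-tailed source delays and with slack on the driving activities only.

Let $\varepsilon$ be small and $\lambda=\ln(1/\varepsilon)$. For networks of girth at least a constant times $\lambda$ and horizons of at least $\lambda^7$ periods, we prove that with high probability the optimal growth rate of the delays is $\max\{0,\,s_c-s-\kappa/\lambda^2\}+O(\ln\lambda/\lambda^3)$, with an explicit constant $\kappa$. The upper bound holds for every girth and is attained by a waiting rule that does not know future delays. The lower bound covers timetables computed with full knowledge of all delays.

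## 1 Introduction and Literature Review

The bicriteria delay management problem (BDM) of Ginkel and Schöbel (2007) weighs the total delay of the vehicles against the number of missed connections. Its Pareto front runs from "always wait" to "never wait". Ginkel and Schöbel show that the problem is NP-hard, give an exact algorithm, and compute the front for single delayed trains.

In daily operation small disturbances occur everywhere. Under "always wait", each vehicle inherits the largest delay among its feeders. Delays may then grow without bound, even if every vehicle on its own has enough slack to recover. This raises a question about the shape of the front: *how many connections must be missed to stop the growth, and does it help to know the delays in advance?*

We answer it near the "always wait" end of the front, for the pulse timetables defined in Section 2. On regular networks of large girth, missing a fraction $\varepsilon$ of the connections is worth $\kappa/\ln^2(1/\varepsilon)$ units of slack per trip. If the slack falls short of its critical value by a small amount $\delta$, the front has a cliff at $\varepsilon\approx\exp(-\sqrt{\kappa/\delta})$. Above the cliff, a fixed maximum waiting time keeps the mean delay bounded. Below it, the mean delay of every disposition timetable grows linearly with the horizon.

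Two lines of earlier work are related.

1. In delay management, worst-case complexity is studied in (Gatto et al. 2005), and waiting rules are evaluated by simulation in (Kliewer and Suhl 2011; Bauer and Schöbel 2014). The closest stochastic model is that of Moran et al. (2024), who find a critical buffer in networks where every event waits for all its predecessors.

2. A velocity correction of order $1/\ln^2$ was discovered by Brunet and Derrida (1997) for travelling waves with a cutoff, and $\kappa$ is their constant. For branching random walks with selection or killing it was established in (Bérard and Gouéré 2010, 2011; Gantert et al. 2011). Ding and Goswami (2015) obtain bounds of the form $\exp(-C/\sqrt\delta)$, with non-matching constants, for the length of light paths in a random complete graph.

In the results on waves and branching walks, the cutoff is a prescribed mechanism. In (BDM), the connections to be dropped are chosen by an optimizer who sees all delays and can aim at the rare chains of trips that cause the growth. Our main contribution is a lower bound showing that on networks of large girth this advantage saves at most a polylogarithmic factor in $\varepsilon$. We know of no earlier bound of this kind.

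Section 2 contains the model and the main theorem, and Section 3 analyzes the waiting rule. Section 4 treats a fixed set of dropped connections. Section 5 passes from there to all solutions of (BDM).

## 2 A model with random source delays

Let $K\ge2$, and let the public transportation network PTN $=(V,E)$ be a simple graph in which every station has degree $K+1$. In each period $t=0,\dots,T-1$, where $T\geq 2$, one vehicle drives along each edge in each direction. These driving activities are called *trips*. There are $N=2|E|$ trips per period.

The trip from $v$ to $v'$ in period $t$ is a *predecessor* of the trip from $v'$ to $v''$ in period $t+1$ whenever $v''\ne v$. Apart from the ends of the horizon, each trip thus has $K$ predecessors and $K$ successors.

At every station and in every period, an arbitrary fixed bijection assigns to each arriving trip the successor served by the same vehicle. These pairs are the waiting activities, so vehicles stay in service throughout. All other predecessor–successor pairs are changing activities, or *connections*. Their number is
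$$M=|\mathcal A_{change}|=(K-1)N(T-1).$$

Every trip has slack time $s\ge0$, and the other activities have no slack. Trip $p$ has a source delay $d_p$, where the $d_p$ are independent copies of a random variable $d\ge0$. We describe a *disposition timetable* by real departure delays $x_p\ge0$ and arrival delays $r_p\ge0$ with
$$r_p\ge x_p+d_p-s\ \text{ for all trips } p,\qquad x_q\ge r_p\ \text{ for all waiting activities }(p,q).\tag{1}$$
The connection $(p,q)$ is *missed* if $x_q<r_p$. With unit weights, the Pareto front of (BDM) is described by
$$\Phi(\varepsilon)=\min\Big\{\frac1{2NT}\sum_p(x_p+r_p):\ \text{at most }\varepsilon M\text{ connections are missed}\Big\}.$$
We call the minimized quantity the *mean delay*. The minimum is taken after all source delays are known. Delays growing by $\gamma$ per period have mean about $\gamma T/2$, so $2\Phi(\varepsilon)/T$ is the optimal growth rate.

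Let $\Lambda(z)=\ln(K\,\mathbb Ee^{zd})$. We assume throughout:

**(A)** There is a $\theta>0$ such that $\Lambda$ is finite near $\theta$ and $\theta\Lambda'(\theta)=\Lambda(\theta)$.

Then $d$ is not constant, and we define the positive numbers
$$s_c=\Lambda'(\theta),\qquad\sigma^2=\Lambda''(\theta),\qquad\kappa=\tfrac12\pi^2\theta\sigma^2 .$$

**Example 1** *Assumption (A) holds for bounded $d$ if the top of its support has probability less than $1/K$. It also holds for exponential delays. With mean 1, the value $s_c>1$ solves $s_c-1=\ln(Ks_c)$, and $\kappa=\pi^2s_c(s_c-1)/2$. For $K=2$ we get $s_c\approx2.68$, although an isolated vehicle is stable for any slack above 1.*

We write $\lambda=\ln(1/\varepsilon)$ and $y_+=\max\{y,0\}$. The positive constants $c,C$ may change from line to line. They, the constants in $O(\cdot)$, and the meaning of "small" depend only on $K$ and the distribution of $d$.

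**Theorem 1** *Assume (A). There is a constant $C$ such that the following holds for all small $\varepsilon>0$ and all $s\ge0$. If the PTN has girth at least $C\lambda$ and $T\ge\lambda^7$, then with probability at least $1-C/\lambda^2$,*
$$\left|\frac{2\Phi(\varepsilon)}T-\Big(s_c-s-\frac\kappa{\lambda^2}\Big)_+\right|\le C\,\frac{\ln\lambda}{\lambda^3}.\tag{2}$$

The theorem follows from Theorems 2 and 3 below and from $\Phi\ge0$. Both proofs use the oscillating test functions of Brunet and Derrida. The next lemma is a variant of Proposition 6 in (Bérard and Gouéré 2011). For small $\omega>0$ put
$$L=\frac\pi\omega,\qquad \overline s=s_c-\frac{\sigma^2\omega^2}{2\theta}+\omega^3,\qquad\underline s=s_c-\frac{\sigma^2\omega^2}{2\theta}-\omega^3 .$$

**Lemma 1** *Let $s'\in\{\overline s,\underline s\}$ and $\xi=d-s'$. There are real numbers $\alpha=\theta+O(\omega^2)$ and $\rho$ such that $h(y)=e^{\alpha y}\sin(\omega y)$ satisfies*
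$$K\,\mathbb Eh(y+\xi)=\rho\,h(y)\quad\text{for all }y\in\mathbb R.\tag{3}$$
*Here $\rho=1-\theta\omega^3+O(\omega^4)$ if $s'=\overline s$, and $\rho=1+\theta\omega^3+O(\omega^4)$ if $s'=\underline s$. Moreover,*
$$\xi\ge-s_c,\qquad K\,\mathbb Ee^{\alpha\xi}=1+O(\omega^2),\qquad\mathbb E[e^{\alpha\xi};\,\xi>y]\le Ce^{-cy}\quad(y\ge0).\tag{4}$$

**Proof:** The function $\Lambda$ is holomorphic near $\theta$ and real on the real axis. Hence $\operatorname{Im}\Lambda(\alpha+i\omega)/\omega$ is analytic in $(\alpha,\omega)$ and equals $\Lambda'(\alpha)+O(\omega^2)$. Since $\Lambda''(\theta)>0$, the implicit function theorem gives an $\alpha=\theta+O(\omega^2)$ at which it equals $s'$.

For $z=\alpha+i\omega$ the number $\Lambda(z)-s'z$ is then real, and we call it $\ln\rho$. Equation (3) is the imaginary part of $K\,\mathbb Ee^{z(y+\xi)}=\rho e^{zy}$. By (A) we have $\Lambda(\alpha)=\alpha s_c+O(\omega^4)$, so
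$$\ln\rho=\alpha(s_c-s')-\tfrac12\sigma^2\omega^2+O(\omega^4).$$
This gives the stated values of $\rho$. The claims in (4) follow in turn from $s'\le s_c$, from $\Lambda(\alpha)-\alpha s'=O(\omega^2)$, and from the finiteness of $\Lambda$ at a point beyond $\theta$.

QED

## 3 A waiting rule for all regular networks

In this section we use Lemma 1 with $s'=\overline s$. By (4) there is a constant $C_1$ such that $D=C_1\ln(1/\omega)$ satisfies
$$2K\,\mathbb E[e^{\alpha\xi};\,\xi>D]\le\omega^5.\tag{5}$$
Put $H=L-3D$ and $\eta=(\overline s-s)_+$. The rule stretches every period by $\eta$. A vehicle then waits for exactly those feeders that are at most $H$ behind the stretched timetable. If $s\ge\overline s$, there is no stretching.

**Algorithm 1 for constructing a disposition timetable**

**Initialize:** Set $X_p=0$ for the trips of period 0.

**Step 1:** For $t=0,\dots,T-1$, set $R_p=(X_p+d_p-\overline s)_+$ for each trip $p$ of period $t$. For each trip $q$ of period $t+1$, let $X_q$ be the maximum of $R_p$ over those predecessors $p$ that use the same vehicle or satisfy $R_p\le H$.

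**Step 2:** For each trip $p$ of period $t$, output $x_p=X_p+\eta t$ and $r_p=R_p+\eta(t+1)$.

The output satisfies (1), and a connection $(p,q)$ can be missed only if $R_p>H$. The algorithm takes linear time, and no decision uses a future source delay.

For the analysis define, for $y\ge-D$,
$$u(y)=\sin\big(\omega(\min\{y,H+D\}+D)\big),\qquad U(y)=e^{\alpha y}u(y).$$
We have $u\ge0$, and $u(y)\ge\sin(\omega D)\ge\omega D/2\ge\omega$ for $y\ge0$. Let $k(y)=K$ for $y\le H$ and $k(y)=1$ for $y>H$. Thus $k(R_p)$ successors wait for trip $p$.

**Lemma 2** *For all $y\ge0$,*
$$k(y)\,\mathbb EU\big((y+\xi)_+\big)\le(1-\theta\omega^3/2)\,U(y)+K.$$

**Proof:** Since $y+\xi\ge-D$ and $U(0)\le1$, we have $U((y+\xi)_+)\le U(y+\xi)+1$. It remains to bound $k(y)\,\mathbb EU(y+\xi)$.

*Case 1: $y\le H$.* The numbers $u(y+\xi)$ and $\sin(\omega(y+\xi+D))$ agree if $\xi\le D$, and they always differ by at most 2. By (3) and (5),
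$$K\,\mathbb EU(y+\xi)\le\rho\,U(y)+\omega^5e^{\alpha y}\le(\rho+\omega^4)\,U(y).$$

*Case 2: $y>H$.* On $[H-D,\infty)$ the function $u$ is non-increasing and $\omega$-Lipschitz. Hence
$$u(y+\xi)\le u(y)+\omega s_c\le(1+2s_c/D)\,u(y).$$
By (4) and $K\ge2$, this gives $\mathbb EU(y+\xi)\le\frac23U(y)$.

QED

**Theorem 2** *Assume (A) and let $\varepsilon$ be small. There is a choice of $\omega$ such that for every $(K+1)$-regular PTN, every $s\ge0$ and every $T\ge2$, the following holds with probability at least $1-C/\lambda^2$. Algorithm 1 misses at most $\varepsilon M$ connections, and its mean delay is at most*
$$\frac T2\Big(s_c-s-\frac\kappa{\lambda^2}+C\frac{\ln\lambda}{\lambda^3}\Big)_++C\ln\lambda .$$

**Proof:** Let $Z_t$ be the sum of $\mathbb EU(R_p)$ over the trips of period $t$. The value $X_q$ equals $R_p$ for one of the predecessors for which $q$ waits. Since $U\ge0$,
$$U(R_q)\le\sum_{p:\ q\text{ waits for }p}U\big((R_p+d_q-\overline s)_+\big).$$
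The delay $d_q$ is independent of the earlier periods. Summing over $q$ and applying Lemma 2 gives
$$Z_{t+1}\le(1-\theta\omega^3/2)Z_t+KN.$$
Lemma 2 with $y=0$ gives $Z_0\le2N$. Hence $Z_t\le CN\omega^{-3}$ for all $t$.

Since $U(y)\ge\omega e^{\alpha y}$ for $y\geq 0$, Markov's inequality shows that with probability at least $1-C\omega^2$,
$$\frac1{NT}\sum_pe^{\alpha R_p}\le\omega^{-6}.$$
On this event at most $(K-1)NT\omega^{-6}e^{-\alpha H}\le2M\omega^{-6}e^{-\alpha H}$ connections are missed. By Jensen's inequality, the average of the $R_p$ is $O(\ln(1/\omega))$. Since $X_p\le R_p+s_c$, the mean delay is at most $\eta T/2+O(\ln(1/\omega))$.

Finally, $\alpha H=\pi\theta/\omega-O(\ln(1/\omega))$. Define $\omega$ by $\pi\theta/\omega=\lambda+C_2\ln\lambda$ with a sufficiently large constant $C_2$. Then $2\omega^{-6}e^{-\alpha H}\le\varepsilon$ and $\overline s=s_c-\kappa/\lambda^2+O(\ln\lambda/\lambda^3)$.

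QED

## 4 The growth of delays with fixed connections

We now fix the set $F\subseteq\mathcal A_{change}$ of missed connections before the source delays are drawn. We show that delays keep growing, with a failure probability small enough to be summed over all small sets $F$ in Section 5.

From here on we use Lemma 1 with $s'=\underline s$, write $\xi_p=d_p-\underline s$, and choose $\omega$ so that $L$ is a large integer. Put
$$\ell=L^4,\qquad j_0=\lceil\log_KL^9\rceil,\qquad Q=L^{18}e^{\alpha L},\qquad g=\lceil\log_K(L^4Q^2)\rceil .$$
Note that $g=O(L)$. We assume that the girth of the PTN exceeds $2g$.

If a connection $(p,q)$ belongs to $F$, we *mark* all $K+1$ trips that depart from the same station in the same period as $q$. The only *usable* predecessor of a marked trip is the previous trip of its own vehicle. For an unmarked trip, all predecessors are usable.

As in the critical path method, define $\tilde x_q=0$ in period 0 and, in later periods,
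$$\tilde x_q=\max\{\tilde x_p+\xi_p:\ p\text{ is a usable predecessor of }q\}.$$
By (1) and induction, every disposition timetable whose set of missed connections is $F$ satisfies
$$x_q\ge\tilde x_q+(\underline s-s)\,t\quad\text{for all trips }q\text{ of period }t.\tag{6}$$
Our goal is to show that the average $A_t$ of $\tilde x$ over period $t$ hardly decreases.

The *backward walk* moves from a trip to a uniformly chosen usable predecessor. At each station its transition matrix is doubly stochastic, whether or not the departures there are marked. A walk with a uniform start is therefore uniform in every period. In particular $A_{t+1}\ge A_t-s_c$.

Consider a *block* of periods $t,\dots,t+\ell$. For a trip $q$ of period $t+\ell$, let $\mu_q$ be the average of $\tilde x_p$ over the endpoint $p$ of the $\ell$-step backward walk from $q$. The numbers $\mu_q$ depend only on source delays before period $t$, and their average is $A_t$. For every possible endpoint $p$,
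$$\tilde x_q\ge\tilde x_p-s_c\ell,\tag{7}$$
and hence $\tilde x_q\ge\mu_q-s_c\ell$. Call $q$ *bad* if $\tilde x_q<\mu_q-3L$, and let $Y$ be the fraction of bad trips in period $t+\ell$. Then
$$A_{t+\ell}\ge A_t-3L-s_c\ell\,Y.\tag{8}$$

We will certify that a trip is not bad by inspecting at most $Q$ source delays. Searches of this kind on random trees go back to Aldous (1992), and the second moment method in a strip goes back to Kesten (1978). Here the search has to end in a prescribed set of leaves.

Let $\psi=h$ on $(0,L)$ and $\psi=0$ elsewhere, and let $\varphi(y)=K\,\mathbb E\psi(y+\xi)$.

**Lemma 3** *For $0\le y\le L$ we have $\psi(y)\le\varphi(y)$ and $c/L\le\varphi(y)\le Ke^{\alpha L}$.*

**Proof:** The upper bound is clear. The number $s_c$ is the mean of $d$ under an exponential change of measure, and $d$ is not constant. So $d$ lies on either side of $s_c$ with positive probability. Hence $\xi$ lies in each of $[c,C]$ and $[-C,-c]$ with probability bounded away from zero. Using the first interval if $y\le L/2$ and the second otherwise, we obtain $\varphi(y)\ge c\,\omega e^{\alpha y}$.

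Next, $h\le\psi$ on $[-L,2L]$, and $y+\xi$ lies in this interval unless $\xi>L$. By (3), (4) and the bound just proved,
$$\varphi(y)\ge\rho\,\psi(y)-Ce^{\alpha y}e^{-cL}\ge\rho\,\psi(y)-\omega^4\varphi(y).$$
Since $\rho\ge1+\omega^4$, it follows that $\varphi(y)\ge\psi(y)$.

QED

The continuous function $\varphi$ attains its maximum $\varphi^*$ over $[0,L]$ at some point $y^*$.

The *backward tree* of $q$ is the complete $K$-ary tree of depth $\ell$ whose nodes of depth $j$ are the chains $(q=p_0,p_1,\dots,p_j)$ in which each $p_i$ is a predecessor of $p_{i-1}$. Such a node *represents* the trip $p_j$. Two different nodes *collide* if they represent the same trip. For now, let all nodes carry independent labels distributed as $\xi$.

**Algorithm 2 for searching a backward tree**

**Initialize:** Declare all nodes of depth $j_0$ active, with position $y^*$.

**Step 1:** For $j=j_0+1,\dots,\ell$, do the following.

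1.1. If inspecting all children of the active nodes of depth $j-1$ would raise the total number of inspected nodes above $Q$, abort.

1.2. Otherwise inspect their labels. The position $y$ of a child is the position of its parent plus its own label.

1.3. If $0<y<L$, declare the child active with probability $\psi(y)/\varphi(y)$, using an independent coin.

Along the chain of an active leaf, the labels at depths greater than $j_0$ sum to at least $-L$.

**Lemma 4** *Let $\mathcal P$ be a fixed set of at least $L^{-4}K^\ell$ leaves. With probability $1-O(L^{-4})$, Algorithm 2 activates a leaf in $\mathcal P$ and no two inspected nodes collide.*

**Proof:** We bound three ways of failing. For the first two we run the search without Step 1.1.

*Too many inspections.* Let $W(\nu)$ be the value of $\varphi$ at the position of $\nu$ if the node $\nu$ is active, and zero otherwise. For a node $\nu$ of depth at least $j_0$ and a child $\nu'$, Step 1.3 gives
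$$\mathbb E[W(\nu')\mid\text{earlier levels}]=W(\nu)/K.\tag{9}$$
Every level from $j_0$ on thus has expected total weight $K^{j_0}\varphi^*=O(L^9e^{\alpha L})$. Active nodes have weight at least $c/L$. The expected number of inspections is therefore $O(L^{14}e^{\alpha L})$, and there are more than $Q$ with probability $O(L^{-4})$.

*No active leaf in $\mathcal P$.* Let $n=\ell-j_0$ and fix a node $o$ of depth $j_0$. Let $\beta_oK^n$ of the leaves below $o$ belong to $\mathcal P$, and let $S$ be their total weight. By (9), $\mathbb ES=\beta_o\varphi^*$.

Suppose that the last common ancestor $\nu$ of two leaves $\nu_1,\nu_2$ lies $j$ levels below $o$, where $0\le j\le n$. Then
$$\mathbb E[W(\nu_1)W(\nu_2)]=K^{-2(n-j)}\,\mathbb E[W(\nu)^2]\le K^{-2n+j}(\varphi^*)^2.$$
Given $\nu_1$ and $j$, there are at most $K^{n-j}$ choices of $\nu_2$. Hence $\mathbb E[S^2]\le(n+1)\beta_o(\varphi^*)^2$, and the Cauchy–Schwarz inequality yields $\mathbb P(S>0)\ge\beta_o/\ell$.

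The subtrees of different nodes $o$ are independent, and $\sum_o\beta_o\ge K^{j_0}L^{-4}\ge L^5$. All of them fail with probability at most $e^{-L}$.

*A collision.* Now include Step 1.1. Chains are non-backtracking walks in the PTN. By the girth assumption, different chains of the same length at most $g$ from one trip end in different trips. So if $j-i\ge g$, any given trip is represented by at most a fraction $K^{-g}$ of the depth-$j$ descendants of a node of depth $i$. To see this, group these descendants by their ancestor of depth $j-g$.

Consider the ordered pairs of nodes of depth $j$ whose last common ancestor has depth $i<j$. None of them collides if $j-i\le g$. Otherwise at most a fraction $\frac K{K-1}K^{-g}\le2K^{-g}$ of them collide. All these pairs are equally likely to be inspected, because the law of the search is invariant under automorphisms of the tree. At most $Q^2$ pairs are inspected in total. The expected number of inspected colliding pairs is thus at most $2K^{-g}Q^2\le2L^{-4}$.

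QED

The girth assumption also gives $N\ge K^g\ge Q^2$. Hence
$$m=\Big\lfloor\frac N{L^6Q}\Big\rfloor\quad\text{satisfies}\quad m\ge\frac N{2L^6Q}.$$
Call the block *light* if at most $NL^{-6}$ trips of the periods $t+1,\dots,t+\ell$ are marked.

The next proof runs $m$ searches one after another. Keeping them all disjoint would allow only about $N/Q^2$ searches and would give the wrong constant in (2). Instead, each search treats previously inspected trips as if they were marked.

**Lemma 5** *For a light block,*
$$\mathbb E\big[e^{mY}\mid\text{source delays before period }t\big]\le\exp(CmL^{-3}).$$

**Proof:** We condition on the source delays before period $t$ throughout. Draw trips $q_1,\dots,q_m$ of period $t+\ell$ uniformly, independently of each other and of all delays. By Jensen's inequality over this choice,
$$\mathbb Ee^{mY}\le\mathbb E\exp\big(\#\{i:q_i\text{ is bad}\}\big).\tag{10}$$

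In round $i$ we reveal $q_i$ and run Algorithm 2 on its backward tree, inspecting the nodes of each level in a fixed order. If a node represents a trip $p$ whose value $\xi_p$ has not yet been revealed, we reveal it and use it as the label. Otherwise we use a fresh independent copy of $\xi$. Given $q_i$ and the earlier rounds, the search then has the law assumed in Lemma 4.

Let $B$ consist of the marked trips of the periods $t+1,\dots,t+\ell$ and the trips whose values were revealed in earlier rounds. Then $|B|\le NL^{-6}+mQ\le2NL^{-6}$.

Let $b(q)$ be the probability that the $\ell$-step backward walk from $q$, including its start, meets $B$. Since the walk preserves the uniform distribution, the average of $b(q)$ is at most $2L^{-6}$. Put $\gamma=L/(L+s_c\ell)$, which is of order $L^{-3}$. By Markov's inequality, $q=q_i$ satisfies $b(q)\le\gamma/2$ except with probability $O(L^{-3})$. Suppose that it does.

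*Case 1: Some possible endpoint $p$ of the walk has $\tilde x_p\ge\mu_q+s_c\ell$.* Then $q$ is not bad, by (7).

*Case 2: There is no such endpoint.* Under the walk, $\tilde x_p-\mu_q$ has mean zero and is less than $s_c\ell$. It is therefore at least $-L$ with probability at least $\gamma$.

Let $\mathcal P$ be the set of chains of length $\ell$ from $q$ that avoid $B$ and end in a trip $p$ with $\tilde x_p\ge\mu_q-L$. The walk follows such a chain with probability at least $\gamma/2\ge L^{-4}$, and each has probability $K^{-\ell}$. Thus $|\mathcal P|\ge L^{-4}K^\ell$. The set $\mathcal P$ is determined before the search of round $i$ starts.

By Lemma 4, except with probability $O(L^{-4})$, the search activates a leaf in $\mathcal P$ without a collision. The inspected labels on this chain are then the true values of its trips, because the chain avoids $B$. All its steps are usable, and each of the first $j_0$ steps contributes at least $-s_c$. Hence
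$$\tilde x_q\ge(\mu_q-L)-L-j_0s_c\ge\mu_q-3L .$$

So, whatever happened before, round $i$ certifies that $q_i$ is not bad with probability $1-O(L^{-3})$. The number of bad $q_i$ is at most the number of rounds without a certificate. Conditioning round by round bounds the right side of (10) by $(1+CL^{-3})^m$.

QED

## 5 A lower bound for all solutions of (BDM)

We now allow the missed connections to depend on all source delays.

**Theorem 3** *Assume (A). There is a constant $C$ such that the following holds for all small $\varepsilon$ and all $s\geq 0$. If the PTN has girth at least $C\lambda$ and $T\ge\lambda^7$, then with probability at least $1-e^{-T}$,*
$$\Phi(\varepsilon)\ge\frac T2\Big(s_c-s-\frac\kappa{\lambda^2}-C\frac{\ln\lambda}{\lambda^3}\Big).$$

**Proof:** We may assume $s\le s_c$. Choose $L=\lfloor(\lambda-34\ln\lambda)/\theta\rfloor$. Then $g=O(\lambda)$, so the girth assumption of Section 4 holds for large $C$. Since $\alpha L=\theta L+O(1/L)$,
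$$L^{13}Q=O(\lambda^{-3}/\varepsilon),\qquad N\ge Q^2\ge1/\varepsilon,\qquad\underline s=s_c-\frac\kappa{\lambda^2}+O\Big(\frac{\ln\lambda}{\lambda^3}\Big).\tag{11}$$

Fix $F$ with $|F|\le\varepsilon M$. Consider the complete blocks starting in the periods $0,\ell,2\ell,\dots$, and let $Y_1,Y_2,\dots$ be their fractions of bad trips. There are at most $TL^{-4}$ blocks. At most $K^2\varepsilon NT$ trips are marked, so at most $K^2\varepsilon TL^6\le TL^{-7}$ blocks are not light.

Applying Lemma 5 to the light blocks in turn gives, for some constant $C_3$,
$$\mathbb E\exp\Big(m\sum_{i\text{ light}}Y_i\Big)\le\exp(C_3mTL^{-7}).$$
By Markov's inequality and (11),
$$\mathbb P\Big(\sum_iY_i>(C_3+2)TL^{-7}\Big)\le\exp(-mTL^{-7})\le\exp(-c\lambda^3\varepsilon NT).$$

The number of sets $F$ with $|F|\le\varepsilon M$ is at most $(e/\varepsilon)^{\varepsilon M}\le\exp(2K\lambda\varepsilon NT)$. Hence, except with probability at most $\exp(-\varepsilon NT)\le e^{-T}$, we have $\sum_iY_i=O(TL^{-7})$ for all these sets simultaneously.

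On this event, sum (8) over the blocks completed by period $t$, and use $A_{t+1}\ge A_t-s_c$ for the remaining periods. For every such $F$ and every $t<T$ this gives
$$A_t\ge-3L\cdot TL^{-4}-s_c\ell\cdot O(TL^{-7})-s_c\ell\ge-CTL^{-3},$$
where the last step uses $T\ge\lambda^7$.

Now take any disposition timetable that misses at most $\varepsilon M$ connections. By (6), its average departure delay in period $t$ is at least $(\underline s-s)t-CTL^{-3}$. Also $r_p\ge x_p-s_c$ for all trips. Averaging over $t$ shows that its mean delay is at least $\frac T2(\underline s-s-CL^{-3})$. The value of $\underline s$ in (11) completes the proof.

QED

Theorems 2 and 3 together locate the cliff in the Pareto front.

**Corollary 1** *Assume (A), let $s=s_c-\delta$ with small $\delta>0$, and put $\varepsilon^*=\exp(-\sqrt{\kappa/\delta})$. There is a constant $C$ with the following properties.*

1. *For every $(K+1)$-regular PTN and every $T\geq 2$, with probability at least $1-C\delta$, Algorithm 1 without stretching misses at most a fraction $\delta^{-C}\varepsilon^*$ of the connections and has mean delay at most $C\ln(1/\delta)$.*
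2. *If the girth is at least $C/\sqrt\delta$ and $T\ge\delta^{-4}$, then with probability at least $1-e^{-T}$ every disposition timetable missing at most a fraction $\delta^{C}\varepsilon^*$ has mean delay at least $\delta^{3/2}T$.*

**Proof:** Let $\lambda_0=\sqrt{\kappa/\delta}$ and $\lambda=\lambda_0\pm C_4\ln\lambda_0$. As $\delta\to0$,
$$\delta-\frac\kappa{\lambda^2}=\pm(2\kappa C_4+o(1))\,\frac{\ln\lambda}{\lambda^3}.$$
For a large constant $C_4$ this dominates the error terms of both theorems. With the minus sign, Theorem 2 applies with $\eta=0$ and gives the first claim. With the plus sign, Theorem 3 gives the second.

QED

The girth condition is best possible up to its constant, as the following example shows.

**Example 2** *There are arbitrarily large $(K+1)$-regular graphs of girth at least $c\ln N$ (Erdős and Sachs 1963). Take such a PTN, with $s=0$, $\varepsilon=N^{-4}$ and $T=\lceil\lambda^7\rceil$. Apply Theorem 2 with $N^{-2}$ in place of $\varepsilon$. Since $N^{-2}M<1$, with high probability the resulting timetable misses no connection at all. Hence $2\Phi(\varepsilon)/T\le s_c-(4\kappa-o(1))/\lambda^2$. So (2) fails, although the girth is at least $c\lambda/4$.*

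## 6 Conclusions and further research

For pulse timetables on regular networks of large girth, we determined the growth rate of the delays near the "always wait" end of the Pareto front. Since Theorem 2 holds for every girth, these networks are the worst case for their degree, up to the error term in (2). On them, a local waiting rule comes within the same error term of an exact solution of (BDM). Passenger weights matter little here: if they vary by a bounded factor, they shift $\lambda$ by $O(1)$, which the error term absorbs.

The estimates are asymptotic, and we have not tested them on operational data. Two questions remain open. The first is whether the factors $\delta^{\pm C}$ in Corollary 1 can be replaced by constants. The second concerns networks with many short cycles, including planar ones, where Theorem 2 applies but Theorem 3 does not.

## References

D. Aldous. Greedy search on the binary tree with random edge-weights. *Combinatorics, Probability and Computing*, 1, 1992.

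R. Bauer and A. Schöbel. Rules of thumb: practical online-strategies for delay management. *Public Transport*, 6, 2014.

J. Bérard and J.-B. Gouéré. Brunet–Derrida behavior of branching-selection particle systems on the line. *Communications in Mathematical Physics*, 298, 2010.

J. Bérard and J.-B. Gouéré. Survival probability of the branching random walk killed below a linear boundary. *Electronic Journal of Probability*, 16, 2011. Numbering as in arXiv:0911.3755.

É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Physical Review E*, 56, 1997.

J. Ding and S. Goswami. Percolation of averages in the stochastic mean field model: the near-supercritical regime. *Electronic Journal of Probability*, 20, 2015.

P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg*, 12, 1963.

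N. Gantert, Y. Hu, and Z. Shi. Asymptotics for the survival probability in a killed branching random walk. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 47, 2011.

M. Gatto, R. Jacob, L. Peeters, and A. Schöbel. The computational complexity of delay management. In *WG 2005*, volume 3787 of *Lecture Notes in Computer Science*, 2005.

A. Ginkel and A. Schöbel. To wait or not to wait? The bicriteria delay management problem in public transportation. *Transportation Science*, 41, 2007.

H. Kesten. Branching Brownian motion with absorption. *Stochastic Processes and their Applications*, 7, 1978.

N. Kliewer and L. Suhl. A note on the online nature of the railway delay management problem. *Networks*, 57, 2011.

J. Moran, M. Romeijnders, P. Le Doussal, F. Pijpers, U. Weitzel, D. Panja, and J.-P. Bouchaud. Timeliness criticality in complex systems. *Nature Physics*, 20, 2024.
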